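# Learning Causal Effects from a Single Outcome: Exact Exponents for Prediction, Adaptive Experiments and Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter can often set many variables of a system but measure only one outcome. This is the value injection model of learning theory. Its published guarantees for probabilistic circuits assume Boolean variables, no hidden common causes, and the ability to set every variable. We remove all three assumptions and determine, for every causal diagram, how the cost of learning the interventional means of the outcome grows with the alphabet size $q$. One minimum-cut formula, applied to three nested closures of a vertex, gives three exponents. First, the minimax squared error from $N$ sampled interventions is $q^{\kappa_{\rm pre}}/N$ for large $N$, up to a logarithmic factor. Second, learning every mean to a sufficiently small inverse-polynomial error takes $\Theta(q^{\kappa_{\rm ad}})$ distinct adaptive interventions. Third, a design fixed in advance takes $\Theta(q^{\kappa_{\rm fix}})$. Each of the two gaps between these exponents can be linear in the number of variables, even at in-degree two.

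## 1 Introduction

A basic goal of causal learning is to predict the effects of interventions that have not been performed. Joint interventions are too numerous to try one by one, so most effects must be inferred from the others. This is hardest when an experiment reports only one outcome.

For example, a biologist may set the expression levels of several genes and record only whether the cell survives. Intermediate quantities go unmeasured, some of them cannot be set, and unobserved conditions act on several at once. A causal diagram may be available even though no mechanism is known.

Angluin et al. (2009a) formalized such experiments as *value injection queries* to a circuit, and Angluin et al. (2008) treated deterministic circuits over large alphabets. Angluin et al. (2009b) learned Boolean probabilistic circuits of constant fan-in and logarithmic depth. They also showed that the test path lemma behind their algorithm fails once the alphabet has three letters, and they turned to a stronger query model. In these works, every wire can be set and the gates share no randomness.

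Later work allows latent confounding but observes more. When every endogenous variable is recorded, $O(\log n)$ non-adaptive interventions suffice on $n$ variables, provided the alphabet, in-degree and confounded components are bounded (Acharya et al., 2018). Bravo-Hermsdorff et al. (2023) extrapolate to unseen interventions from the joint distributions of observed variables. Structural causal bandits can use the outcome alone, but they seek only an optimal intervention (Lee and Bareinboim, 2018, 2019). To our knowledge, matching bounds for learning all effects from one outcome were not known for general diagrams, even without confounding.

**Contributions.** We determine the exponent of $q$ for every diagram, allowing latent confounders and non-manipulable variables, in three learning problems.

- **Prediction.** When interventions are drawn from a distribution, the exponent is the largest cut around a *district* (Theorem 1).
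- **Adaptive experiments.** When the learner chooses interventions sequentially and must be accurate on all of them, it is the largest cut around a *block* (Theorem 2).
- **Fixed designs.** When all interventions are chosen in advance, it is the largest cut around a *territory* (Theorem 3).

The contrast with full observation is sharp. With binary variables, in-degree two and confounded components of size two, one observed outcome can require $\Omega(2^{n/2})$ interventions at constant accuracy (Proposition 1).

**Relation to earlier work.** We use the factorization of Tian and Pearl (2002). Our territories extend those of Lee and Bareinboim (2018). The link between cuts and ranks is familiar from tensor networks (Cui et al., 2016), and we uncross cuts as in Svitkina and Tardos (2004). The adaptive learner resembles learners for multiplicity automata (Beimel et al., 2000) and uses barycentric spanners (Awerbuch and Kleinberg, 2008).

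Parity models appear as causal witnesses in Shpitser and Pearl (2006) and Lee and Bareinboim (2018). Park and Lee (2026) combine such a witness with mechanisms that compare their inputs against designated values, and we use this combination. Their construction bounds the reward of a competing intervention. Our lower bounds also require competing interventions to conceal the designated values. We achieve this by masking every edge and placing the comparisons along disjoint paths.

**Organization.** Section 2 gives the preliminaries, and Section 3 defines the problems and the exponents. Sections 4–6 present the three results, and Section 7 concludes. The appendix proves the general lower bounds.

## 2 Graphical and Causal Preliminaries

### 2.1 Notation

A *causal diagram* $\mathcal G$ has $n$ vertices, acyclic directed edges, and bidirected edges. One vertex is the outcome $Y\in\{0,1\}$. Every other vertex takes values in $[q]=\{1,\dots,q\}$ and is marked as manipulable or non-manipulable. The outcome is non-manipulable, and we assume that it has a manipulable ancestor.

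For a vertex set $S$, define its *border* and its *scope* by
$$\partial S=\mathrm{Pa}(S)\setminus S,\qquad \overline S=(S\cup\mathrm{Pa}(S))\setminus\{Y\}.$$
The *districts* of $S$ are the components of the induced graph $\mathcal G[S]$ under bidirected edges. A function applied to an assignment reads only the coordinates it needs. Constants in asymptotic notation may depend on $n$, except when $n$ appears in the bound. Throughout,
$$m=\lfloor q/2^n\rfloor .$$

### 2.2 Structural Causal Models

A *structural causal model* (SCM) compatible with $\mathcal G$ generates each vertex $V$ by a mechanism $f_V$ of its parents and some exogenous variables. The exogenous variables are mutually independent and have arbitrary domains. Two mechanisms may share one only if their vertices are joined by a bidirected edge. An *intervention* $e$ replaces the mechanisms of some manipulable vertices by constants. Its mean is $\mu(e)=\Pr(Y=1\mid do(e))$.

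**Definition 1 (Free set).** A set $F\ni Y$ is *free* if each of its vertices has a directed path to $Y$ inside $F$ and every vertex of $\partial F$ is manipulable.

For a free set $F$, let $\mu_F(x)$ be the mean under $do(\partial F=x)$. Given any intervention, delete its targets and let $F$ consist of $Y$ and its remaining ancestors. Then $F$ is free, $\partial F$ consists of targets, and the mean is a value of $\mu_F$. Learning $\mu$ therefore amounts to learning at most $2^n$ tables $\mu_F$.

For $S\subseteq F$ and an assignment $v$ to $\overline S$, put $v_Y=1$ and define
$$Q[S](v)=\Pr\big(f_V(v_{\mathrm{Pa}(V)},U)=v_V\text{ for all }V\in S\big),$$
where $U$ denotes the exogenous variables. For fixed values on $\partial S$, this is the distribution of $S$, restricted to $Y=1$ if $Y\in S$. If $S$ and $S'$ are disjoint and no bidirected edge joins them, independence gives $Q[S\cup S']=Q[S]Q[S']$. Finally,
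$$\mu_F(x)=\sum_{v\in[q]^{F\setminus\{Y\}}}Q[F](v,x).\tag{1}$$

## 3 Learning from a Single Outcome

### 3.1 Three Learning Problems

The learner knows $\mathcal G$ and $q$, and it observes only $Y$.

In *prediction*, it receives $N$ independent pairs $(e,Y)$, where $e$ has distribution $\rho$ and $Y$ is generated under $do(e)$. The minimax risk is
$$\mathsf{Risk}(N)=\inf_{\hat\mu}\ \sup_{\rho,\ \mathrm{SCM}}\ \mathbb E\sum_e\rho(e)\big(\hat\mu(e)-\mu(e)\big)^2 .$$

In the other two problems, the learner chooses interventions and may sample each repeatedly. For every compatible SCM, it must achieve $\max_e|\hat\mu(e)-\mu(e)|\le\varepsilon$ with probability at least $2/3$. Its cost is the worst-case number of distinct interventions. As in Acharya et al. (2018), samples per intervention are reported separately.

Let $\mathsf{Adapt}(\varepsilon)$ be the least cost when choices may depend on earlier outcomes. Let $\mathsf{Fixed}(\varepsilon)$ be the least cost when all choices are made beforehand, possibly at random.

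### 3.2 Districts, Blocks and Territories

Fix a free set $F$. For $V,W\in F$, draw an auxiliary arc $V\Rightarrow W$ in each of the following cases:

1. $V\to W$;
2. $V\leftrightarrow W$;
3. $W\to V$ and $W$ is non-manipulable.

A subset of $F$ is *closed* if no arc leaves it. The *blocks* of $F$ are the strongly connected components of the auxiliary digraph. A *source block* has no entering arc.

Write $C_F(V)$ for the district of $V$ and $B_F(V)$ for its block. Its *territory* $T_F(V)$ is the set reachable from $V$ along arcs. All three are unions of districts, and
$$C_F(V)\subseteq B_F(V)\subseteq T_F(V).$$

**Lemma 1.** Every nonempty closed $T\subseteq F$ is a free set. If $B\ne F$ is a source block, then $F\setminus B$ is free, $\partial B\subseteq\partial F$, and
$$\mu_F(x)=\sum_{w\in[q]^B}\theta(w)\,\mu_{F\setminus B}(w,x),\tag{2}$$
where $\theta=Q[B](\cdot,x)$ is a distribution that depends only on the values of $\partial B$.

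*Proof of Lemma 1.* A directed path in $F$ that starts in $T$ stays in $T$. Hence $Y\in T$, and every vertex of $T$ reaches $Y$ inside $T$. A vertex of $\partial T$ lies in $\partial F$ or in $F\setminus T$. In the latter case it is manipulable by the third arc rule. Thus $T$ is free.

If $B\neq F$ is a source block, then $F\setminus B$ is nonempty and closed. No vertex of $F\setminus B$ is a parent of $B$ or shares a bidirected edge with it. Hence $\partial B\subseteq\partial F$ and $Q[F]=Q[B]Q[F\setminus B]$. Substituting in (1) gives (2). ∎

### 3.3 The Cut Parameters

**Definition 2 (Interface and cut).** The *interface* of $S\subseteq F$ is
$$I_F(S)=\overline S\cap\big(\partial F\cup\overline{F\setminus S}\big).$$
For a union of districts $K$, let $\mathrm{cut}_F(K)$ be the minimum of $|I_F(S)|$ over unions of districts $S$ with $K\subseteq S\subseteq F$.

The interface lists the variables that the mechanisms of $S$ share with the experimenter or with the other mechanisms. In particular, $\partial S\subseteq I_F(S)$ and $I_F(F)=\partial F$.

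**Definition 3 (Exponents).** Maximizing over free sets $F$ and vertices $V\in F$, define
$$\kappa_{\rm pre}=\max\mathrm{cut}_F(C_F(V)),\quad \kappa_{\rm ad}=\max\mathrm{cut}_F(B_F(V)),\quad \kappa_{\rm fix}=\max\mathrm{cut}_F(T_F(V)).$$

The nesting of the closures gives $1\le\kappa_{\rm pre}\le\kappa_{\rm ad}\le\kappa_{\rm fix}$.

Each cut can be computed by a maximum flow. Let $H_F$ be the undirected graph on $\overline F$ in which the scope of every district of $F$ is a clique, with no other edges.

**Lemma 2.** The maximum number of vertex-disjoint paths from $\overline K$ to $\partial F$ in $H_F$ is $\mathrm{cut}_F(K)$. Paths with one vertex are allowed.

*Proof of Lemma 2.* By Menger's theorem, it suffices to show that the smallest vertex set meeting all these paths has size $\mathrm{cut}_F(K)$.

Let $S\supseteq K$ be a union of districts. A path that stays in $\overline S$ ends in $\overline S\cap\partial F$. A path that leaves $\overline S$ does so through the clique of a district outside $S$, and hence from a vertex of $\overline S\cap\overline{F\setminus S}$. Thus $I_F(S)$ meets every path.

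Conversely, suppose that $X$ meets every path. Let $D$ be the set reachable from $\overline K\setminus X$ in $H_F-X$. Let $S$ consist of $K$ and all districts whose scopes meet $D$. Since these scopes are cliques, $\overline S\subseteq D\cup X$. The set $D$ avoids both $\partial F$ and $\overline{F\setminus S}$. Therefore $I_F(S)\subseteq X$. ∎

**Example 1 (Ladders).** For even $t\ge4$, take a chain $V_1\to\cdots\to V_t=Y$ with a side input $Z_j\to V_j$ at every stage. All vertices except $Y$ are manipulable. Every free set has a border of size at most $t$.

- *Without confounding,* blocks are single vertices, whose scopes have size at most three. The cut around $V_2$ in $\{V_2,\dots,V_t\}$ equals three. The whole chain is the territory of $V_1$ and has a border of size $t$. Hence $\kappa_{\rm pre}=\kappa_{\rm ad}=3$ and $\kappa_{\rm fix}=t$.
- The *confounded ladder* adds $V_{2i-1}\leftrightarrow V_{2i+2}$ for $1\le i<t/2$. Districts have at most two vertices, so $\kappa_{\rm pre}\le6$. The overlapping confounders make the chain one block, so $\kappa_{\rm ad}=\kappa_{\rm fix}=t$.

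## 4 Prediction from Sampled Interventions

A district can have far more parameters than the outcome reveals. The following theorem identifies how many of them matter.

**Theorem 1.** For all $q\ge2$ and $N\ge1$,
$$\mathsf{Risk}(N)=O\!\left(\frac{q^{\kappa_{\rm pre}}\log(qN)}{N}\right).$$
If $q\ge2^n$ and $N\ge q^{2n^2}$, then $\mathsf{Risk}(N)\ge m^{\kappa_{\rm pre}}/(96N)$.

The lower bound is proved in Appendix A.2. The upper bound rests on a partition of the mechanisms.

**Lemma 3.** Every free set $F$ can be partitioned into unions of districts whose interfaces have size at most $\kappa_{\rm pre}$.

*Proof of Lemma 3.* We first show that, for $S,S'\subseteq F$,
$$|I_F(S\setminus S')|+|I_F(S'\setminus S)|\le|I_F(S)|+|I_F(S')|.\tag{3}$$
For a variable $V$, let $h(V)$ contain the vertices of $F$ whose scopes contain $V$. Add a new element $*$ to $h(V)$ if $V\in\partial F$. Then $V\in I_F(S)$ exactly when $S$ *splits* $h(V)$, meaning that $h(V)$ has elements both inside and outside $S$.

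If one of the two differences splits $h(V)$, then $S$ or $S'$ splits it. If both differences split it, then it meets both differences, so both $S$ and $S'$ split it. Summing over $V$ proves (3).

Now cover $F$ by one minimizing set for each district. Whenever two members $S,S'$ overlap, (3) allows us to replace $S$ by $S\setminus S'$, or $S'$ by $S'\setminus S$, without increasing its interface size. The union is unchanged and the total size decreases. The process ends in the required partition. ∎

*Proof of the upper bound in Theorem 1.* Fix $F$ and its partition. For each part $S$, sum $Q[S]$ over the variables in $\overline S\setminus I_F(S)$, obtaining a table $g_S$ on $[q]^{I_F(S)}$. The summed variables belong to $S$, so $g_S$ takes values in $[0,1]$. They occur in the scope of no other part. Equation (1) therefore becomes
$$\mu_F(x)=\sum\prod_S g_S,$$
where the sum ranges over values of the interface variables outside $\partial F$.

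Round every table entry down to a multiple of $\tau=1/(nq^nN)$. Each product changes by at most $n\tau$, and there are at most $q^n$ products. Thus $\mu_F$ changes by at most $1/N$. Doing this for every free set gives a finite class $\mathcal H$ of $[0,1]$-valued functions that approximates every compatible $\mu$ uniformly within $1/N$, with
$$\log|\mathcal H|\le2^n n\,q^{\kappa_{\rm pre}}\log(1+nq^nN).$$

For responses and predictors in $[0,1]$, least squares over a finite class has expected squared error at most
$$2\min_{h\in\mathcal H}\|h-\mu\|_{L^2(\rho)}^2+c\,\frac{1+\log|\mathcal H|}{N},$$
where $c$ is an absolute constant (Györfi et al., 2002, Theorem 7.1). This gives the claim. ∎

**Example 2 (Continued).** In the unconfounded ladder, join half of the side inputs by a bidirected path, in order of their indices.

Suppose that these inputs are $Z_1,\dots,Z_{t/2}$. Every non-singleton block is then an interval $Z_i,\dots,Z_j$. Adding $V_i,\dots,V_j$ leaves an interface inside $\{V_{i-1},V_j\}$, so $\kappa_{\rm pre}=\kappa_{\rm ad}=3$.

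Suppose instead that they are the odd-indexed inputs, and let $F$ consist of these inputs and the chain. The disjoint paths $Z_{2i-1},V_{2i-1},Z_{2i}$ in $H_F$ give $\kappa_{\rm pre}\ge t/2$. The two diagrams have the same in-degrees and the same district sizes.

## 5 Adaptive Experiments

Uniform accuracy requires the learner to find exceptional interventions that sampling may miss. Equation (2) lets it work backward from the outcome, one block at a time.

**Theorem 2.** For all $q\ge2$ and $0<\varepsilon<1$,
$$\mathsf{Adapt}(\varepsilon)\le2^nq^{\kappa_{\rm ad}},$$
using $O(q^{2n\kappa_{\rm ad}}\varepsilon^{-2}\log q)$ samples per intervention. If $q\ge2^n$ and $\varepsilon<q^{-n^2}/4$, then
$$\mathsf{Adapt}(\varepsilon)\ge\tfrac23m^{\kappa_{\rm ad}}-1,$$
even if each intervention reveals its exact mean.

The lower bound is proved in Appendix A.3.

### 5.1 Cuts and Ranks

**Lemma 4.** Let $B\ne F$ be a source block, let $Z=\partial F\setminus\partial B$, and fix $x\in[q]^{\partial B}$. The matrix
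$$M(w,z)=\mu_{F\setminus B}(w,x,z),\qquad w\in[q]^B,\ z\in[q]^Z,$$
has rank at most $r=q^{\mathrm{cut}_F(B)-|\partial B|}$.

*Proof of Lemma 4.* Let $S\supseteq B$ attain the cut, and write $I=I_F(S)$. Lemma 1 gives $\partial B\subseteq I$. For an assignment $c$ to $I\setminus\partial B$, hold $I$ at $(x,c)$ and define
$$a(w,c)=\sum_{\text{values of }\overline S\setminus I}\mathbf 1\{B=w\}\,Q[S\setminus B],\qquad b(c,z)=\sum_{\text{values of }\overline F\setminus\overline S}\mathbf 1\{Z=z\}\,Q[F\setminus S].$$
The first summand depends only on $\overline S$. The second depends only on $I\cup(\overline F\setminus\overline S)$, by the definition of the interface. Since $Q[F\setminus B]=Q[S\setminus B]Q[F\setminus S]$, equation (1) gives $M(w,z)=\sum_ca(w,c)b(c,z)$. There are $r$ values of $c$. ∎

### 5.2 The Learning Algorithm

**Algorithm 1.** Process the free sets in increasing order of size. To *measure* a mean is to estimate it within $\eta=\varepsilon/(5q^{\kappa_{\rm ad}})^n$ from fresh samples. Put $\alpha_j=(5q^{\kappa_{\rm ad}})^j\eta$.

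If $F$ is one block, measure every entry of $\mu_F$. Otherwise, choose a source block $B$ and do the following for each $x\in[q]^{\partial B}$, with $M$ and $r$ as in Lemma 4.

1. Form the estimate $\hat M$ from the table $\hat\mu_{F\setminus B}$. Choose a matrix $M'$ of rank at most $r$ whose entries are within $\alpha_{|F|-1}$ of those of $\hat M$.
2. Among the bases of its column space that consist of columns, choose one of maximum volume, say $M'_{z_1},\dots,M'_{z_\ell}$. Write every column as $M'_z=\sum_i\lambda_{z,i}M'_{z_i}$.
3. Measure $\mu_F(x,z_i)$ for each $i$, obtaining $y_i$. Set $\hat\mu_F(x,z)=\sum_i\lambda_{z,i}y_i$.

Abort if Step 1 is infeasible.

*Proof of the upper bound in Theorem 2.* If $F$ is one block, the algorithm makes $q^{|\partial F|}=q^{\mathrm{cut}_F(F)}$ measurements. Otherwise it makes at most $q^{|\partial B|}r=q^{\mathrm{cut}_F(B)}$. Both numbers are at most $q^{\kappa_{\rm ad}}$. By Hoeffding's inequality and a union bound, the stated sample size makes all measurements accurate with probability at least $2/3$.

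On this event, we show by induction that $\hat\mu_F$ has error at most $\alpha_{|F|}$. This is immediate if $F$ is one block. Otherwise, put $\alpha=\alpha_{|F|-1}$. By Lemma 4 and the induction hypothesis, $M$ is feasible in Step 1. Hence $M'$ exists and differs from $M$ by at most $2\alpha$ in each entry. Cramer's rule and maximality of the volume give $|\lambda_{z,i}|\le1$.

By (2), $\mu_F(x,z)=\theta^\top M_z$ for a distribution $\theta$ that does not depend on $z$. Therefore
$$|\mu_F(x,z)-\hat\mu_F(x,z)|\le|\theta^\top(M_z-M'_z)|+\sum_i|\theta^\top M'_{z_i}-y_i|\le2\alpha+r(2\alpha+\eta)\le\alpha_{|F|}.$$
Finally, $\alpha_n=\varepsilon$. ∎

### 5.3 Consequences

**Corollary 1 (Probabilistic circuits).** Suppose that there are no bidirected edges and every vertex except $Y$ is manipulable. Let $d$ be the largest in-degree among $Y$ and its ancestors. Then $\kappa_{\rm pre}=\kappa_{\rm ad}\in\{d,d+1\}$, whatever the depth.

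*Proof of Corollary 1.* Districts and blocks are single vertices, with scopes of size at most $d+1$. Take a vertex of in-degree $d$, and let $F$ be a directed path from it to $Y$. Its parents lie in $\partial F$, so its cut is at least $d$. ∎

**Corollary 2 (Unknown diagram).** Suppose that the diagram is only known to lie in a given collection on the same vertices, with the same manipulable set. Then the exponents for prediction and for adaptive experiments are the maxima of $\kappa_{\rm pre}$ and $\kappa_{\rm ad}$ over the collection.

*Proof of Corollary 2.* The lower bounds are inherited, and the size of the collection is bounded in terms of $n$. For prediction, use the union of the classes $\mathcal H$.

For adaptive experiments, run Algorithm 1 on every candidate with accuracy $\varepsilon/5$, and discard the aborted runs. For each pair of outputs, measure within $\varepsilon/5$ an intervention on which they differ most. Return an output within $2\varepsilon/5$ of all these measurements. With sample sizes increased by a constant factor, all required estimates are accurate with probability at least $2/3$. The output for the true diagram then qualifies, and any qualifying output is uniformly within $4\varepsilon/5$ of it. ∎

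The obstruction caused by a large block is already present for binary variables and constant accuracy.

**Proposition 1.** For the confounded ladder, every $q\ge2$, and $\varepsilon<1/4$, we have $\mathsf{Adapt}(\varepsilon)\ge\frac23q^{n/2}-1$.

*Proof of Proposition 1.* Here $t=n/2$. Make each $Z_j$ constant, and attach a fair bit to each bidirected edge. Let $U_j$ be the bit on the edge at $V_j$, or zero if there is none. For $s\in[q]^t$, use independent fair bits $\zeta_j$ and set
$$V_j\equiv V_{j-1}+U_j+\zeta_j\mathbf 1\{Z_j\ne s_j\}\pmod 2,\qquad V_0=0.$$

Suppose that $V_j$ is the last intervened chain vertex. Some bidirected edge has one end at or before $V_j$ and the other after it. Its bit enters $Y$ exactly once, so $Y$ is fair. If no chain vertex is intervened on, the shared bits cancel. Then $Y=0$ when $Z=s$, and $Y$ is fair otherwise.

Each intervention thus has mean $1/2$ for all but at most one $s$. Give the learner exact means, fix its randomness, and run it with every answer equal to $1/2$, stopping it if it exceeds its cost $b$. This is its actual run for all but $b$ values of $s$, and its output is accurate for at most one $s$. Averaging over $s$ gives $(b+1)/q^t\ge2/3$. ∎

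## 6 Fixed Designs

Algorithm 1 selects its columns after learning the downstream tables. A fixed design cannot do so, and it must prepare for everything that a vertex reaches.

**Theorem 3.** For all $q\ge2$ and $0<\varepsilon<1/2$,
$$\tfrac13m^{\kappa_{\rm fix}}\le\mathsf{Fixed}(\varepsilon)\le2^nq^{\kappa_{\rm fix}}.$$
The upper bound uses $O(\varepsilon^{-2}\log q)$ samples per intervention. The lower bound holds even with exact means.

The lower bound is proved in Appendix A.4. Call a free set *rooted* if it has exactly one source block. Equivalently, some vertex has the whole set as its territory.

**Lemma 5.** $\kappa_{\rm fix}$ is the largest border size of a rooted free set.

*Proof of Lemma 5.* If $F$ is rooted, then $|\partial F|=\mathrm{cut}_F(F)\le\kappa_{\rm fix}$. Conversely, $T=T_F(V)$ is free by Lemma 1, and it is rooted because $V$ reaches all of it. No vertex of $T$ has a child in $F\setminus T$. Hence $I_F(T)=\partial T$, and $\mathrm{cut}_F(T)\le|\partial T|$. ∎

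*Proof of the upper bound in Theorem 3.* Measure every entry of every rooted table within $\eta=\varepsilon/5^n$. Lemma 5 bounds the number of interventions, and Hoeffding's inequality gives the sample size. We reconstruct the other tables by induction, with error at most $5^{|F|}\eta$.

Let $F$ have distinct source blocks $B_1,B_2$. Each remains a source block after the other is removed. Fix $x\in[q]^{\partial F}$, let $\theta_1,\theta_2$ be their distributions from Lemma 1, and put
$$A(w_1,w_2)=\mu_{F\setminus(B_1\cup B_2)}(w_1,w_2,x).$$
Repeated use of (2) gives
$$u:=\mu_{F\setminus B_1}(\cdot,x)=A\theta_2,\qquad v:=\mu_{F\setminus B_2}(\cdot,x)=A^\top\theta_1,\qquad\mu_F(x)=\theta_1^\top A\theta_2 .$$

By induction, we have estimates $\hat A,\hat u,\hat v$ with entrywise error at most $\alpha=5^{|F|-1}\eta$. Choose a distribution $\hat\theta$ with $\|\hat A^\top\hat\theta-\hat v\|_\infty\le2\alpha$. One exists because $\theta_1$ qualifies. Then $\|A^\top(\hat\theta-\theta_1)\|_\infty\le4\alpha$. The estimate $\hat\theta^\top\hat u$ has error at most
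$$|\hat\theta^\top(\hat u-u)|+|(\hat\theta-\theta_1)^\top A\theta_2|\le5\alpha .\qquad∎$$

## 7 Conclusion

When only one outcome is observed, minimum cuts in the causal diagram determine the cost of learning its interventional means. Districts govern prediction, blocks govern adaptive experiments, and territories govern fixed designs.

The bounds are tight in $q$ for each fixed diagram, and their constants depend on $n$. The prediction bounds differ by a logarithmic factor, and the lower one requires large $N$. The general adaptive lower bound requires inverse-polynomial accuracy. Theorem 2 is tight for distinct interventions, and we do not claim that its sample size or running time is optimal.

The optimal total number of adaptive samples remains open. So do the adaptive exponent at constant accuracy and the complexity of maximizing the cuts over all free sets.

## Appendix A. Supporting Results for the Lower Bounds

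### A.1 Constructing a Masked SCM

Assume $m\ge1$. Fix a free set $F$ and a union of districts $K$, and let $k=\mathrm{cut}_F(K)$. Lemma 2 gives $k$ disjoint paths from $\overline K$ to $\partial F$ in $H_F$. Shorten each so that only its last vertex lies in $\partial F$.

**Values.** A *symbol* is an element of $[m]$. The value of a vertex $V\ne Y$ encodes three things:

- a symbol, called its *payload*;
- an *accumulator* bit $a_V$;
- one *mask* bit for each directed edge from $V$ into $F$.

This requires at most $m2^n\le q$ values. Any unused value is decoded as a fixed valid one.

Vertices outside $F$ have constant mechanisms. Each $V\in F\setminus\{Y\}$ draws its payload and masks uniformly and independently from private noise. Each bidirected edge of $\mathcal G[F]$ also has a fair mask bit, which is exogenous and shared by its endpoints. Thus every edge of $\mathcal G[F]$ has a mask that both endpoints can read. Moreover, each $V\in F$ can read every payload in its scope.

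**Links.** Suppose that symbols $\xi$ and $\xi'$ can be read by vertices $W$ and $W'$ of one district. To *link* them, choose a bidirected path
$$W=W_0\leftrightarrow\cdots\leftrightarrow W_\ell=W'$$
in $\mathcal G[F]$, allowing $\ell=0$. Attach a new uniform exogenous symbol $L_j$ to its $j$th edge. Put $L_0=\xi$ and $L_{\ell+1}=\xi'$, and let $W_j$ test whether $L_j=L_{j+1}$.

Give path $i$ a *key* $s_i\in[m]$ and an *owner* in $K$. The owner is any vertex whose district has the first vertex of the path in its scope. Only the owner can read the key. Link the key to the first payload on the path, and link each payload to the next. This is possible because consecutive path vertices lie in the scope of one district.

**Outcome.** Give each $V\in F$ a private fair bit $\zeta_V$, and define
$$c_V=\Big(\bigoplus\text{masks of the edges of }\mathcal G[F]\text{ at }V\Big)\oplus\zeta_V\mathbf 1\{\text{some test at }V\text{ fails}\}.$$
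For each $V\in F\setminus\{Y\}$, choose a child $\mathrm{next}(V)\in F$. These choices form a tree directed toward $Y$. Set
$$a_V=c_V\oplus\bigoplus_{W:\ \mathrm{next}(W)=V}a_W,\qquad Y=a_Y.$$
This SCM is compatible with $\mathcal G$. Write $\beta(e)=\mathbb E[(-1)^Y\mid do(e)]=1-2\mu(e)$.

**Interventions on the border.** For $z\in[m]^k$, let $e_z$ fix $\partial F$ so that the last vertex of path $i$ has payload $z_i$. Under $e_z$, we have $Y=\bigoplus_{V\in F}c_V$, and every mask cancels. Hence $Y=0$ if all tests pass, and $Y$ is conditionally fair otherwise.

Let $p$ count the symbols in the links other than the keys and the last payloads. They are independent and uniform, and each belongs to one path. All tests pass exactly when, for every $i$, all symbols associated with path $i$ equal $z_i$. Therefore
$$\beta(e_z)=m^{-p}\,\mathbf 1\{z=s\}.\tag{4}$$
There are at most $n-1$ links. Each contributes one initial symbol and at most $n-1$ new symbols, so
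$$p+k\le n(n-1).\tag{5}$$

**Arbitrary interventions.** Fix an intervention $e$. A vertex is *live* if it lies in $F$ and is not a target of $e$. Every other vertex has a constant value. Let $R$ be the set of vertices whose entire tree path to $Y$, including its first vertex, is live. Call $e$ *intact* if $R$ is closed and no vertex of $\partial R$ is live. Both $R$ and this property depend only on $e$.

**Lemma 6.** If $e$ is not intact, then $\beta(e)=0$. If $e$ is intact, then
$$\beta(e)=\pm\Pr(\text{all tests at vertices of }R\text{ pass}),$$
with a sign that depends only on $e$.

*Proof of Lemma 6.* If $\mathrm{next}(W)\in R$ but $W\notin R$, then $W$ is intervened on and $a_W$ is constant. Expanding the accumulators gives
$$Y=\text{constant}\oplus\bigoplus_{V\in R}c_V.\tag{6}$$

Suppose that $e$ is not intact. Then there are $V\in R$ and $W\in F\setminus R$ in one of three configurations:

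1. $V\to W$;
2. $V\leftrightarrow W$;
3. $W\to V$ with $W$ live.

The last configuration covers a violation of the third arc rule, since a non-manipulable vertex of $F$ is always live. In each case, the mask of this edge is an exogenous fair bit that occurs exactly once in (6). The tests involve no masks. Hence $Y$ is fair.

Suppose that $e$ is intact. The masks of edges inside $R$ cancel. Every other mask in (6) is read from an intervened parent and is constant. Thus $Y$ equals a constant determined by $e$ when all tests in $R$ pass, and it is conditionally fair otherwise. ∎

**Lemma 7.** If $e$ is intact and $K\subseteq R$, then $\beta(e)\ne0$ for at most one key vector $s$.

*Proof of Lemma 7.* Since $R$ is closed, a link that starts at a vertex of $R$ has all its testing vertices in $R$. The payload at the end of that link therefore belongs to a vertex of $R\cup\partial R$.

Consider path $i$. Its first link starts at the owner, which lies in $R$. Suppose that a link ends at the payload of some $V\in R$. The next link starts at a vertex of $F$ whose scope contains $V$. That vertex is $V$ or a child of $V$, so it also lies in $R$.

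The path ends outside $F$. Following the links, we therefore reach a first path vertex in $\partial R$. Its payload is a constant determined by $e$. The tests in $R$ can all pass only if $s_i$ equals this constant. This determines every coordinate of $s$, and Lemma 6 completes the proof. ∎

### A.2 Proof of the Lower Bound in Theorem 1

**Step 1: Encode an arbitrary table.** Choose $F$ and a district $K$ with $k=\kappa_{\rm pre}$. Let one vertex $O\in K$ own all the keys, and let it draw $s$ uniformly from private noise. Given $h:[m]^k\to[-1,1]$, add to $c_O$ a further private bit $\sigma$ with $\mathbb E[(-1)^\sigma\mid s]=h(s)$. Averaging (4) over $s$ gives
$$\beta(e_z)=m^{-p-k}h(z).$$

Put $\gamma^2=m^k/(6N)$. By (5) and $N\ge q^{2n^2}$, we have $\gamma\le m^{-p-k}/2$. Every choice of signs in $\mu(e_z)=(1\pm\gamma)/2$ is therefore realized by a compatible SCM.

**Step 2: Apply Assouad's argument.** Let $\rho$ be uniform on the interventions $e_z$, and draw the signs uniformly. Changing one sign changes the law of the data by Kullback–Leibler divergence
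$$\frac N{m^k}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}{m^k}=\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimate of that sign therefore errs with probability at least $1/4$. Estimate it by the sign of $\hat\mu(e_z)-1/2$, so that an error implies squared loss at least $\gamma^2/4$ at $e_z$. Averaging over $z$, the risk is at least $\gamma^2/16=m^k/(96N)$. ∎

### A.3 Proof of the Lower Bound in Theorem 2

Choose $F$ and a block $K$ with $k=\kappa_{\rm ad}$. Let $\mathcal M_s$ be the masked SCM with constant keys $s$. Let $\mathcal M_0$ be the same model, except that every test involving a key fails.

**Step 1: Each intervention distinguishes at most one $\mathcal M_s$ from $\mathcal M_0$.** If $e$ is not intact, its mean is $1/2$ in all these models. Suppose that $e$ is intact. Since $K$ is strongly connected and $R$ is closed, either $K\cap R=\emptyset$ or $K\subseteq R$.

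In the first case, no test in $R$ involves a key, and the law of the other symbols does not depend on the keys. Lemma 6 gives the same mean in all models. In the second case, Lemma 6 gives $\beta(e)=0$ in $\mathcal M_0$. Lemma 7 gives $\beta(e)=0$ in all but at most one $\mathcal M_s$.

**Step 2: Count the keys.** Give the learner exact means, from which it can simulate samples. Suppose that its cost is $b$. Fix its randomness and run it on $\mathcal M_0$. By Step 1, it has the same run on $\mathcal M_s$ for all but at most $b$ values of $s$.

By (4) and (5), the mean functions of two different models $\mathcal M_s$ differ somewhere by $m^{-p}/2>2\varepsilon$. The output of the common run is thus accurate for at most one $s$. Averaging over $s$ and the learner's randomness gives $(b+1)/m^k\ge2/3$. ∎

### A.4 Proof of the Lower Bound in Theorem 3

The claim is trivial if $m=0$. Otherwise, use Lemma 5 to choose a free set $F$ with $|\partial F|=k=\kappa_{\rm fix}$ and a vertex $O$ with $T_F(O)=F$. Take $K=F$. The paths are the single vertices of $\partial F$. Let the key of each be owned by one of its children in $F$, which compares it directly with the payload. Then $p=0$.

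For $\sigma\in\{0,1\}$, let $\mathcal M_{s,\sigma}$ have constant keys $s$, with the constant $\sigma$ added to $c_O$. By (4), $\mu(e_s)=\sigma$.

Consider any intervention $e$. If $O\notin R$, equation (6) shows that its mean does not depend on $\sigma$. If $e$ is not intact, its mean is $1/2$. In the remaining case, $R$ is closed and contains $O$, so $R=F$. Lemma 7 then gives mean $1/2$ for all but at most one $s$.

Fix the randomness of a learner with a fixed design of size $b$. For all but at most $b$ values of $s$, the models $\mathcal M_{s,0}$ and $\mathcal M_{s,1}$ give identical answers. Since $\varepsilon<1/2$, its output is accurate for at most one of the two. Averaging over $s$, $\sigma$ and the randomness gives
$$\frac23\le\frac12+\frac b{2m^k},$$
and hence $b\ge m^k/3$. ∎
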